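# One Mirror Map Cannot Keep Pace: The Price of Dynamic Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online mirror descent (OMD) and dual averaging (DA) usually cope with an unknown time horizon by fixing the mirror map and decreasing the learning rate. We determine how far from minimax optimal this recipe can be. For every Lipschitz online convex optimization problem in dimension $n$, there is one mirror map with which OMD, dual-stabilized OMD and DA stay within a factor $O(\sqrt{\log n/\log\log n})$ of the minimax regret at all horizons. On some problems this factor is unavoidable for *every* mirror map and every non-increasing learning rate, even one that depends on the horizon and on the observed gradients. In contrast, a mirror map chosen for a known horizon always comes within a factor $3+\varepsilon$. The lower bound rests on a converse to the standard analysis: on the unit ball of any norm, low regret forces the mirror map to have the curvature that this analysis assumes. The converse also shows that, on unit balls, plain OMD matches the worst-case guarantees of DA up to a constant factor once its mirror map is dilated.

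## 1. Introduction

In online convex optimization (OCO), a player repeatedly picks a point from a convex set and then pays a convex cost chosen by an adversary. The player is judged by its *regret*, the amount by which its total cost exceeds that of the best fixed point. Once the set and the norm in which the costs are Lipschitz are given, each horizon $T$ has a smallest achievable worst-case regret. We denote this *minimax regret* by $V_T$.

Online mirror descent (OMD) and dual averaging (DA) each have two ingredients: a mirror map, which is meant to capture the geometry, and a learning rate, which is meant to capture the horizon. When $T$ is unknown, one keeps the mirror map and lets the learning rate decrease. OMD can fail badly when used in this way (Orabona and Pál, 2018). Fang, Harvey, Portella and Friedlander (2020) repaired it through *stabilization*, and their dual-stabilized OMD (DS-OMD) satisfies the same regret bound as DA.

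This paper asks whether any of these methods keeps pace with the minimax player. Does every problem admit one mirror map and a dynamic learning rate with regret $O(V_T)$ at all times? The answer is no, and we find the order of the loss.

- With a known horizon, mirror descent is optimal up to a factor $3+\varepsilon$ for every compact convex set, every norm and every $T$ (Theorem 2).

- With one mirror map for all horizons, the worst-case ratio to $V_T$ in dimension $n$ is $\Theta(\sqrt{\log n/\log\log n})$ (Theorem 3). This is our main result. The lower bound holds for all mirror maps and all non-increasing learning rates, including data-dependent ones.

- On unit balls we prove a converse to the usual regret bound (Theorem 7). For example, regret $O(\sqrt T)$ is possible only if the mirror map is strongly convex on the ball of radius $1/2$, with the modulus that the usual analysis predicts.

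- On unit balls, plain OMD with a dilated mirror map and a schedule fixed in advance matches the worst-case rates of DA and DS-OMD up to an absolute constant (Corollary 12).

## 2. Related work

Mirror descent is due to Nemirovski and Yudin (1983), and DA to Nesterov (2009). We use the formulation of Fang et al. (2020), in which DS-OMD and DA differ only in the point from which the gradient step is taken. Our upper bounds start from their abstract regret bound. The cost of an unknown horizon for unrestricted algorithms is a question about constant factors; see Luo and Schapire (2014) and Harvey et al. (2023).

The universality of mirror descent was studied by Sridharan and Tewari (2010) and by Srebro, Sridharan and Tewari (2011). For symmetric sets, the latter proved that if $V_t\le Vt^{1/p}$ for all $t$, then for each sufficiently large $T$ some mirror map has regret at most $6002\,VT^{1/p}\log^2T$. Gatmiry, Schneider and Jegelka (2024) removed the logarithm for $p=2$. Their mirror map matches the asymptotic coefficient of $\sqrt T$ up to a constant. In high dimension this benchmark can be much larger than $V_T$: on the $\ell_4$-ball with $T\le n$ it is of order $n^{1/4}\sqrt T$, whereas $V_T$ is of order $T^{3/4}$. We compare with $V_T$ itself. We also show that the analogue of their theorem fails for every $p\in(1,2)$.

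Closest to our question is the work of Johnson, Martínez-Rubio, Pike-Burke and Rebeschini (2025). They asked whether a fixed regularizer can be anytime optimal on $\ell_q$-balls with $q>2$, and noted that the universality question is not fully settled. They ruled out separable regularizers built from the same scalar function in every dimension. Section 7.3 shows that the answer on $\ell_q$-balls is yes if the regularizer may depend on the dimension. Our lower bound shows that on products of such balls no mirror map works. Gofer and Mansour (2016) proved regret lower bounds in terms of quadratic variation for general regularizers with a constant learning rate.

Several of our tools are classical. The value functions in Section 5 are those of sequential Rademacher complexity (Rakhlin et al., 2010). Building convex functions from martingales, and adding one function per scale, are ideas from renorming theory (Enflo, 1972; Pisier, 1975). A qualitative precursor of our hard instance is Figiel's space with no best modulus of convexity (see García-Lirola and Raja, 2019). Adversaries that first oscillate and then push in one direction have been used against specific mirror maps by Gravin et al. (2017), Fang et al. (2020) and Johnson et al. (2025).

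## 3. Formal definitions

An *instance* consists of a norm $\|\cdot\|$ on $\mathbb R^n$ and a compact convex set $\mathcal X\subset\mathbb R^n$ with at least two points. The costs are convex, with subgradients of dual norm at most $1$. By the subgradient inequality it suffices to consider linear costs. A *run* is thus a sequence $\hat g_1,\dots,\hat g_T$ with $\|\hat g_t\|_*\le1$, and

$$\operatorname{Regret}(T,z):=\sum_{t=1}^T\langle \hat g_t,x_t-z\rangle .$$

For a deterministic algorithm, $\operatorname{Regret}(T)$ is the supremum of this quantity over all runs and all $z\in\mathcal X$. It is non-decreasing in $T$, since the adversary may play $0$. The minimax regret $V_T$ is the infimum of $\operatorname{Regret}(T)$ over all such algorithms.

A *mirror map* is a closed convex function $\Phi$ of Legendre type whose conjugate is finite everywhere. We write $\mathcal D$ for the interior of its domain, and require $\mathcal X\subseteq\operatorname{cl}\mathcal D$ and $\mathcal D\cap\operatorname{ri}\mathcal X\ne\emptyset$. Dual vectors carry hats, and $\hat x:=\nabla\Phi(x)$ for a point $x\in\mathcal D$. The Bregman divergence is $D_\Phi(z,x):=\Phi(z)-\Phi(x)-\langle\hat x,z-x\rangle$. Define

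$$\Psi(\hat s):=\max_{x\in\mathcal X}\{\langle\hat s,x\rangle-\Phi(x)\}.$$

The maximizer $P(\hat s)$ is unique. It is the Bregman projection of $\nabla\Phi^*(\hat s)$ onto $\mathcal X$, and $P=\nabla\Psi$ is a monotone map. Writing $N_{\mathcal X}$ for the normal cone, the optimality conditions read

$$x=P(\hat s)\iff x\in\mathcal X\cap\mathcal D\ \text{ and }\ \hat s-\hat x\in N_{\mathcal X}(x).\tag{1}$$

> **Algorithm 1** (OMD, DS-OMD and DA).
>
> **Input:** $x_1\in\mathcal X\cap\mathcal D$ and $\eta_1>0$. Set $\hat s_1=\hat x_1$.
>
> **For** $t=1,2,\dots$
> 1. Play $x_t$ and receive $\hat g_t$.
> 2. Choose $\eta_{t+1}\in(0,\eta_t]$ and set $\gamma_t=\eta_{t+1}/\eta_t$.
> 3. Take the gradient step $\hat w_{t+1}=\hat s_t-\eta_t\hat g_t$.
> 4. Mix with the anchor: $\hat y_{t+1}=\gamma_t\hat w_{t+1}+(1-\gamma_t)\hat a_t$.
> 5. Set $x_{t+1}=P(\hat y_{t+1})$ and update the state $\hat s_{t+1}$.

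| Update | Anchor $\hat a_t$ | State $\hat s_{t+1}$ |
|---|---|---|
| OMD | $\hat s_t$ | $\hat x_{t+1}$ |
| DS-OMD | $\hat x_1$ | $\hat x_{t+1}$ |
| DA | $\hat x_1$ | $\hat y_{t+1}$ |

In all three cases $x_t=P(\hat s_t)$. For OMD we get $\hat y_{t+1}=\hat x_t-\eta_{t+1}\hat g_t$, the usual update with a shifted index. For DA we get $\hat y_{t+1}=\hat x_1-\eta_{t+1}\sum_{i\le t}\hat g_i$.

A *method* consists of one of the three updates, a mirror map, an initial point and a learning-rate rule. The rule may choose $\eta_{t+1}\in(0,\eta_t]$ as any function of $\hat g_1,\dots,\hat g_t$. This covers constant rates, decreasing schedules, self-confident rates and scalar AdaGrad.

In our lower bounds $\mathcal X$ is the unit ball of the norm. There we call a method *admissible* if it uses OMD or DA with any initial point, or DS-OMD with $\|x_1\|\le1/2$.

We measure curvature by the second difference and by the *movement cost*:

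$$\Delta_vh(x):=h(x+v)+h(x-v)-2h(x),\qquad M_\Phi(\eta):=\sup_{x,y\in\mathcal X\cap\mathcal D}\Big\{\|y-x\|-\frac{D_\Phi(y,x)}{\eta}\Big\}.$$

Note that $M_\Phi$ is non-decreasing. Finally, $\operatorname{osc}_{\mathcal Y}\Phi:=\max_{\mathcal Y}\Phi-\min_{\mathcal Y}\Phi$.

## 4. The relationship between mirror descent and minimax regret

We first recall the known regret bound and then state the main results.

**Theorem 1** (Fang et al., 2020, for DS-OMD and DA; classical for OMD). *Algorithm 1 satisfies*

$$\operatorname{Regret}(T,z)\le\sum_{t=1}^TM_\Phi(\eta_t)+\frac{D}{\eta_{T+1}},$$

*where $D=D_\Phi(z,x_1)$ for DS-OMD and DA, and $D=\max_{t\le T}D_\Phi(z,x_t)$ for OMD.*

The $t$-th summand in the bounds of Fang et al. equals $\langle\hat g_t,x_t-x_{t+1}\rangle-D_\Phi(x_{t+1},x_t)/\eta_t$, which is at most $M_\Phi(\eta_t)$. For OMD, sum by parts the standard inequality

$$\langle\hat g_t,x_t-z\rangle\le M_\Phi(\eta_{t+1})+\frac{D_\Phi(z,x_t)-D_\Phi(z,x_{t+1})}{\eta_{t+1}}.$$

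### 4.1 Constant learning rate

If the mirror map may depend on the horizon, only a small constant is lost.

**Theorem 2.** *For every instance, every $T$ and every $\varepsilon>0$, there are a mirror map, an initial point and a constant learning rate with which OMD, DS-OMD and DA satisfy $\operatorname{Regret}(T)\le(3+\varepsilon)V_T$.*

### 4.2 Dynamic learning rate

The situation changes when one mirror map has to serve all horizons.

**Theorem 3** (The price of a dynamic learning rate). *There is an absolute constant $C$ such that the following hold for all $n\ge3$, with $\Lambda_n:=\sqrt{\ln n/\ln\ln n}$.*

*(i) Every instance in $\mathbb R^n$ has a mirror map and a learning-rate schedule, fixed in advance, with which OMD, DS-OMD and DA satisfy*

$$\operatorname{Regret}(T)\le C\Lambda_nV_T\qquad\text{for all }T\ge1$$

*from any initial point.*

*(ii) There is a norm on $\mathbb R^n$, with unit ball $\mathcal X$, such that for every mirror map there is a horizon $T\le n$ at which every admissible method using that map has*

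$$\operatorname{Regret}(T)\ge\Lambda_nV_T/C.$$

In (ii) the horizon depends only on the mirror map, so the learning rate may even be tuned to it. Part (i) is proved in Section 5.2 and part (ii) in Section 7.1.

## 5. Constructing mirror maps

Let $\mathcal Y\supseteq\mathcal X$ be compact and convex, with support function $\sigma$. Define

$$U_0:=\sigma,\qquad U_{t+1}(\hat s):=\max_{\|\hat g\|_*\le1}\tfrac12\big(U_t(\hat s+\hat g)+U_t(\hat s-\hat g)\big),\qquad u_t(\mathcal Y):=U_t(0).$$

Equivalently, $U_t(\hat s)=\max\mathbb E\,\sigma(\hat s+\sum_{i\le t}\epsilon_i\hat g_i)$. Here the $\epsilon_i$ are independent uniform signs, and each $\hat g_i$ is a function of $\epsilon_1,\dots,\epsilon_{i-1}$ with values in the dual unit ball. We omit $\mathcal Y$ when it is clear. The following standard properties are proved in Appendix B.

**Proposition 4.**

*(a) $U_t$ is convex and $\sigma\le U_t\le\sigma+u_t$.*

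*(b) For $1\le s\le t$ we have $0<u_t\le u_{t+1}\le2u_t$ and $u_s/\sqrt s\le2u_t/\sqrt t$.*

*(c) We have $u_t(\mathcal X)\le V_t$ and $u_t(2\mathcal X-\mathcal X)\le3u_t(\mathcal X)$, where $2\mathcal X-\mathcal X:=\{2x-z:x,z\in\mathcal X\}$.*

### 5.1 A single horizon

The idea is that the second differences of $U_t$ are bounded by its increments in time. These increments telescope, so the *average* of the $U_t$ has small second differences everywhere. Its conjugate is therefore a good mirror map.

**Lemma 5.** *Let $S\ge1$ be an integer, let $u=u_S(\mathcal Y)$ and let $\mu>0$. There is a differentiable, strongly convex $\Phi:\mathbb R^n\to\mathbb R$ with*

$$\operatorname{osc}_{\mathcal Y}\Phi\le u+\mu,\qquad M_\Phi(\eta)\le\frac{2u}{S}\lceil\eta\rceil+\mu\eta\quad\text{for all }\eta>0.\tag{2}$$

*If $S\ge4n^2$, there is also such a function with*

$$\operatorname{osc}_{\mathcal Y}\Phi\le2u+\mu,\qquad M_\Phi(\eta)\le\frac{11u}{S}\eta+\mu\eta\quad\text{for all }\eta>0.\tag{3}$$

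**Proof.** The first step is to average. Let $F:=\frac1S\sum_{t=0}^{S-1}U_t$. It is convex and $\sigma\le F\le\sigma+u$. For $\|\hat g\|_*\le1$ the recursion gives $\Delta_{\hat g}U_t\le2(U_{t+1}-U_t)$, so

$$\Delta_{\hat g}F\le\frac{2(U_S-U_0)}{S}\le\frac{2u}S.$$

Given $\hat q$ with $\|\hat q\|_*=\eta$, write $\hat q=k\cdot(\eta/k)\hat g$ with $k=\lceil\eta\rceil$ and $\|\hat g\|_*=1$. Fact 14(a,b) gives

$$\Delta_{\hat q}F\le\frac{2u}S\,\eta\lceil\eta\rceil.\tag{4}$$

The second step, needed only for (3), is to smooth $F$ with a log-Lipschitz density, as in Kalai and Vempala (2005). Let $\hat r$ have density $\nu\propto e^{-\|\cdot\|_*}$, and put $\tilde F(\hat s):=\mathbb E\,F(\hat s+\hat r)$. The vector $\hat r$ is symmetric and $\mathbb E\|\hat r\|_*=n$. Hence $\mathbb E\,\sigma(\hat r)\le nu_1\le u$, by Proposition 4(b) and $S\ge4n^2$. It follows that $\sigma\le\tilde F\le\sigma+2u$, and $\tilde F$ inherits (4).

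Suppose $\eta\le1$ and take $k=\lceil1/\eta\rceil$, so that $(k-1)\eta<1\le k\eta\le2$. The function $\Delta_{\hat q}\tilde F$ is the convolution of a non-negative function with $\nu$. Therefore $\Delta_{\hat q}\tilde F(\hat s+j\hat q)\ge e^{-1}\Delta_{\hat q}\tilde F(\hat s)$ for $|j|<k$. By Fact 14(b) and (4),

$$\frac{k^2}{e}\,\Delta_{\hat q}\tilde F(\hat s)\le\Delta_{k\hat q}\tilde F(\hat s)\le\frac{4u}Sk\eta .$$

Thus $\Delta_{\hat q}\tilde F\le11u\eta^2/S$. For $\eta>1$ the same bound follows directly from (4).

The last step is to conjugate. Let $H$ be $F$ or $\tilde F$ plus $\frac\lambda2\|\cdot\|_2^2$, with $\lambda>0$. Then $\phi:=H^*$ is finite and differentiable on $\mathbb R^n$. On $\mathcal Y$ it satisfies $-H(0)\le\phi\le0$.

Fix $x,y$ and let $\hat s=\nabla\phi(x)$, so that $x\in\partial H(\hat s)$. Choose $\hat q$ with $\|\hat q\|_*=\eta$ and $\langle\hat q,y-x\rangle=\eta\|y-x\|$. Then

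$$\begin{aligned}
\phi(y)&\ge\langle\hat s+\hat q,y\rangle-H(\hat s+\hat q)\\
&\ge\langle\hat s+\hat q,y\rangle-H(\hat s)-\langle\hat q,x\rangle-\Delta_{\hat q}H(\hat s)&&\text{(by Fact 14(c))}\\
&=\phi(x)+\langle\hat s,y-x\rangle+\eta\|y-x\|-\Delta_{\hat q}H(\hat s).
\end{aligned}$$

So $\|y-x\|-D_\phi(y,x)/\eta\le\Delta_{\hat q}H(\hat s)/\eta$. The quadratic term contributes $\lambda\|\hat q\|_2^2$ to $\Delta_{\hat q}H$, which is at most $\mu\eta^2$ for small $\lambda$. Now take $\Phi:=\phi+\frac\lambda2\|\cdot\|_2^2$. This only increases the divergence, and for small $\lambda$ it adds at most $\mu$ to the oscillation. ∎

**Proof (of Theorem 2).** Use (2) with $\mathcal Y=\mathcal X$ and $S=T$. Take $\eta_t=1$, and let $x_1$ minimize $\Phi$ on $\mathcal X$, so that $D_\Phi(z,x_1)\le u_T+\mu$. With a constant rate, OMD coincides with DS-OMD. Theorem 1 therefore gives, for all three updates,

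$$\operatorname{Regret}(T)\le3u_T(\mathcal X)+(T+1)\mu.$$

Take $\mu$ small and apply Proposition 4(c). ∎

Letting $\mu\to0$ also shows that

$$V_T\le3u_T(\mathcal X).\tag{5}$$

### 5.2 All horizons

We now add about $K$ of these maps. This multiplies the range by $K$, which costs a factor $\sqrt K$ once the learning rate is retuned. A map built for horizon $S$ also serves horizons up to $KS$ at a cost of $\sqrt K$. The two costs add rather than multiply.

**Theorem 6.** *For every instance and every integer $K\ge2$, there are a mirror map and a schedule with which OMD, DS-OMD and DA, from any initial point, satisfy*

$$\operatorname{Regret}(T)\le228\sqrt K\,V_T$$

*for all $T<K^K$. If $K^K\ge4n^2$, the bound holds for all $T$.*

**Proof.** Let $\mathcal Y=2\mathcal X-\mathcal X$ and $A_t:=\sqrt t\,\max_{1\le s\le t}u_s(\mathcal Y)/\sqrt s$. Then $A_t/\sqrt t$ is non-decreasing, and Proposition 4 gives

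$$u_t(\mathcal Y)\le A_t\le6V_t,\qquad A_{t+1}\le12V_t.$$

Put $S_j=K^j$ for $0\le j<K$, and $S_K=\max\{K^K,4n^2\}$. Let $\Phi_j$ be given by Lemma 5 with $S=S_j$ and $\mu=A_{S_j}/S_j$, using (2) for $j<K$ and (3) for $j=K$. Define

$$\Phi:=\sum_{j=0}^K\frac{\Phi_j}{A_{S_j}},\qquad\eta_t:=\frac{\sqrt K}{A_t}.$$

For $x,z\in\mathcal X$, Fact 14(c) gives

$$D_\Phi(z,x)\le\Delta_{z-x}\Phi(x)\le2\operatorname{osc}_{\mathcal Y}\Phi\le4K+6\le7K.$$

Since $D_\Phi\ge D_{\Phi_j}/A_{S_j}$, we have $M_\Phi(\eta)\le M_{\Phi_j}(\eta A_{S_j})$ for every $j$. If $t<K^K$, pick $j<K$ with $S_j\le t<KS_j$. Using $A_{S_j}/\sqrt{S_j}\le A_t/\sqrt t$,

$$M_\Phi(\eta_t)\le\frac{3A_{S_j}}{S_j}+\frac{3\eta_tA_{S_j}^2}{S_j}\le\frac{3A_t}{\sqrt{tS_j}}+\frac{3\eta_tA_t^2}{t}\le6\sqrt K\,\frac{A_t}t.$$

If $t\ge S_K$, then likewise $M_\Phi(\eta_t)\le12\eta_tA_{S_K}^2/S_K\le12\sqrt K A_t/t$. Under either hypothesis of the theorem, these two cases cover all $t\le T$. By Theorem 1 and Fact 15,

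$$\operatorname{Regret}(T)\le24\sqrt K\,A_T+7\sqrt K\,A_{T+1}\le228\sqrt K\,V_T.\qquad∎$$

The least $K\ge2$ with $K^K\ge4n^2$ is $O(\ln n/\ln\ln n)$. This proves Theorem 3(i).

## 6. A converse to the standard analysis

In this section $\mathcal X$ is the unit ball of $\|\cdot\|$, so its interior lies in $\mathcal D$. Put $C_0:=10^7$ and

$$R_\Phi:=\max\{D_\Phi(z,x):x,z\in\tfrac12\mathcal X\}\in(0,\infty).$$

**Theorem 7** (Low regret forces curvature). *Suppose an admissible method with mirror map $\Phi$ has $\operatorname{Regret}(T)\le B$. If $c\pm v\in\frac12\mathcal X$ and $\|v\|\ge C_0B/T$, then*

$$\Delta_v\Phi(c)\ge\frac{R_\Phi\|v\|}{C_0B}.$$

The proof has two parts. First, a method with regret $B$ must be able to cross the ball in $O(B)$ rounds. This keeps its learning rate above a constant multiple of $R_\Phi/B$. Second, if $\Phi$ is nearly affine on the segment $[c-v,c+v]$, then at such a rate a single gradient throws the iterate from $c$ to a distance of order $\|v\|$.

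The difficulty is that $\Phi$ may be flat only on this segment. The adversary must repeatedly return the dual state to $\hat c$, while projections and changes of the learning rate move it away. We control both effects with one potential.

Fix the method and $B,T,c,v$ as in the theorem. Since $B\ge V_1\ge u_1(\mathcal X)=1$ and $\|v\|\le1/2$, we have $T\ge2C_0B$.

### 6.1 Distances in the dual space

For $b\in\frac12\mathcal X$, define

$$W_b(\hat s):=\Psi(\hat s)-\Psi(\hat b)+\|\hat s-\hat b\|_*.$$

This is comparable to the distance from $\hat b$. Its advantage is that projections never increase it.

**Proposition 8.**

*(a) $W_b$ is convex and $2$-Lipschitz, and $\frac12\|\hat s-\hat b\|_*\le W_b(\hat s)\le2\|\hat s-\hat b\|_*$.*

*(b) Moving $\hat s$ straight toward $\hat b$ by a distance $\delta\le\|\hat s-\hat b\|_*$ decreases $W_b$ by at least $\delta/2$.*

*(c) If $x=P(\hat s)$, then $W_b(\hat x)\le W_b(\hat s)$.*

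**Proof.** The function $\Psi$ is convex and $1$-Lipschitz, and

$$\Psi(\hat s)-\Psi(\hat b)\ge\langle\hat s-\hat b,b\rangle\ge-\tfrac12\|\hat s-\hat b\|_*.$$

This gives (a). By convexity and $W_b(\hat b)=0$, the decrease in (b) is at least $\delta\,W_b(\hat s)/\|\hat s-\hat b\|_*\ge\delta/2$.

For (c), let $\hat p=\hat s-\hat x$. By (1), $\langle\hat p,x\rangle=\|\hat p\|_*$. The point $x$ attains both $\Psi(\hat s)$ and $\Psi(\hat x)$, so $\Psi(\hat x)=\Psi(\hat s)-\|\hat p\|_*$. The norm term of $W_b$ increases by at most $\|\hat p\|_*$. ∎

By (c), $W_b(\hat s_{t+1})\le W_b(\hat y_{t+1})$ for all three updates. Convexity then yields

$$\frac{W_b(\hat s_{t+1})}{\eta_{t+1}}\le\frac{W_b(\hat w_{t+1})}{\eta_t}+\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big)W_b(\hat a_t).\tag{6}$$

We also need a scale for the dual space. For $z\in\mathcal X$ let

$$E(z,\hat s):=\Phi(z)+\Psi(\hat s)-\langle\hat s,z\rangle\ge0,\qquad\rho(\hat s):=\max_{\|z\|\le3/4}E(z,\hat s).$$

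Define $Q:=\inf_{\hat s}\rho(\hat s)$ for OMD, and $Q:=\rho(\hat x_1)$ for DS-OMD and DA.

If $\|x\|\le5/8$ and $\|w\|\le1/8$, convexity gives

$$\langle\hat x-\hat s,w\rangle\le E(x+w,\hat s)-E(x,\hat s)\le\rho(\hat s).$$

Hence $\|\hat x-\hat s\|_*\le8\rho(\hat s)$. It follows that for all $x,z\in\frac58\mathcal X$,

$$\|\hat x-\hat z\|_*\le16Q,\qquad\text{and for DS-OMD and DA}\quad\|\hat x-\hat x_1\|_*\le8Q.\tag{7}$$

Since $D_\Phi(z,x)\le\langle\hat z-\hat x,z-x\rangle$, we get $R_\Phi\le16Q$. In particular $Q>0$.

### 6.2 The learning rate cannot be small

**Lemma 9.** *Suppose a run of length $\tau-1\le T/10$ has non-negative regret against some point of $\frac12\mathcal X$. Then $\eta_\tau\ge Q/(512B)$.*

**Proof.** We begin with an observation about any run of length $t\le T$. If $b\in\frac12\mathcal X$ and $z\in\mathcal X$, then $b=\frac14z+\frac34z'$ with $z'=(4b-z)/3\in\mathcal X$. Regret is affine in the comparison point, so

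$$\operatorname{Regret}(t,z)\ge4\operatorname{Regret}(t,b)-3B.\tag{8}$$

In particular, the given run has regret at least $-3B$ against every point of $\mathcal X$.

The first step is to extend the run to a length $\tau'-1\le T/2+8B$ so that:

1. the regret is at least $-15B$ against every point of $\mathcal X$;
2. $\rho(\hat s_{\tau'})\ge Q$;
3. every further extension satisfies $\|\hat s_t-\hat s_{\tau'}\|_*\le4\eta_\tau(t-\tau')$ for $t\ge\tau'$.

*OMD.* While $\|x_t\|>1/2$, play a unit vector $\hat g_t$ with $\langle\hat g_t,x_t\rangle=\|x_t\|$. The regret against $0$ starts at $-3B$ or more, grows by more than $1/2$ per round, and cannot exceed $B$. So this phase ends within $8B$ rounds, and (8) gives item 1. Item 2 holds by the definition of $Q$. For item 3, take $b=x_{\tau'}$. By Proposition 8, $W_b(\hat s_t)$ starts at $0$ and grows by at most $2\eta_\tau$ per round.

*DS-OMD and DA.* Until $\hat s_t=\hat x_1$, play

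$$\hat g_t=\frac{\hat s_t-\hat x_1}{\max\{\eta_t,\|\hat s_t-\hat x_1\|_*\}}.$$

Let $L_t:=W_{x_1}(\hat s_t)/\eta_t$ for DS-OMD and $L_t:=\|\hat s_t-\hat x_1\|_*/\eta_t$ for DA. Then $L_1=0$, and any round increases $L_t$ by at most $2$. A round of this phase with $\|\hat s_t-\hat x_1\|_*>\eta_t$ decreases $L_t$ by at least $1/2$. For DS-OMD these facts follow from (6) and Proposition 8. For DA they follow from $(\hat s_t-\hat x_1)/\eta_t=-\sum_{i<t}\hat g_i$.

A round of this phase with $\|\hat s_t-\hat x_1\|_*\le\eta_t$ produces $\hat s_{t+1}=\hat x_1$. So the phase ends within $4(\tau-1)+1$ rounds, and item 2 holds. Item 3 follows from $L_{\tau'}=0$ and $\|\hat s_t-\hat x_1\|_*\le2\eta_tL_t$.

Since $P$ is monotone, $\langle\hat g_t,x_t-x_1\rangle\ge0$ throughout the phase. The regret against $x_1$ thus remains at least $-3B$. For DS-OMD, item 1 follows from (8). For DA the gradients now sum to zero, so the regret is the same against all points.

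The second step is to push in a fixed direction. Let $\hat\ell$ be any unit dual vector, and pick $z\in\mathcal X$ with $\langle\hat\ell,z\rangle=1$. Play $-\hat\ell$ from round $\tau'$ on; more than $65B$ rounds are still available. Each round with $\langle\hat\ell,x_t\rangle<3/4$ adds more than $1/4$ to the regret against $z$. By item 1, some $t\in[\tau',\tau'+64B]$ has $\langle\hat\ell,x_t\rangle\ge3/4$.

We have $E(x_t,\hat s_t)=0$, and $E(x_t,\cdot)$ is $2$-Lipschitz. By item 3, $x_t$ belongs to

$$\{x\in\mathcal X:E(x,\hat s_{\tau'})\le512B\eta_\tau\}.$$

This set is closed and convex, and it does not depend on $\hat\ell$. Its support function is at least $3/4$ on every unit vector, so it contains $\frac34\mathcal X$. Therefore $Q\le\rho(\hat s_{\tau'})\le512B\eta_\tau$. ∎

### 6.3 Oscillating at a flat point

**Proof (of Theorem 7).** Let $N=\lfloor T/10\rfloor$, and fix a unit dual vector $\hat\ell$ with $\langle\hat\ell,v\rangle=\|v\|$. In round $t\le N$, choose a unit dual vector $\hat e_t$ with $\langle\hat e_t,x_t-c\rangle=\|x_t-c\|$, and a sign $\epsilon_t$ with $\epsilon_t\langle\hat\ell,x_t-c\rangle\ge0$. The adversary plays

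$$\hat g_t=\hat r_t+\hat h_t,\qquad\hat r_t:=\frac{\hat s_t-\hat c}{\max\{\eta_t,\frac43\|\hat s_t-\hat c\|_*\}},\qquad\hat h_t:=\frac{\hat e_t+3\epsilon_t\hat\ell}{32}.$$

The term $\hat r_t$ steers the state toward $\hat c$. The term $\hat h_t$ collects regret and disturbs the iterate along $v$. We have

$$\|\hat r_t\|_*\le\tfrac34,\qquad\|\hat h_t\|_*\le\tfrac18,\qquad|\langle\hat h_t,v\rangle|\ge\tfrac1{16}\|v\|.\tag{9}$$

Monotonicity of $P$ gives $\langle\hat r_t,x_t-c\rangle\ge0$, so $\langle\hat g_t,x_t-c\rangle\ge\|x_t-c\|/32$. The regret bound and Lemma 9 now imply

$$\sum_{t=1}^N\|x_t-c\|\le32B,\qquad\eta_N\ge\frac{Q}{512B}.\tag{10}$$

Put $\kappa_t:=32Q\,(1/\eta_{t+1}-1/\eta_t)\ge0$. By (10),

$$\frac{32Q}{\eta_1}+\sum_{t<N}\kappa_t=\frac{32Q}{\eta_N}\le2^{14}B.\tag{11}$$

Call a round $t<N$ *calm* if $\kappa_t\le1/16$ and both $x_t$ and $x_{t+1}$ are within distance $\|v\|/10$ of $c$. By (10) and (11), the number $J$ of rounds $t<N$ that are not calm satisfies

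$$J\le2^{18}B+640B/\|v\|.$$

In a calm round $\|x_t\|\le5/8$, so $\hat s_t=\hat x_t$ by (1). Then (7) gives

$$\|\hat s_t-\hat c\|_*\le16Q,\qquad\|\hat a_t-\hat c\|_*\le16Q.\tag{12}$$

The next step shows that the steering is exact at least once.

**Claim 10.** *Some calm round has $\|\hat s_t-\hat c\|_*\le\frac34\eta_t$.*

**Proof.** Let $Y_t:=\min\{W_c(\hat s_t),32Q\}/\eta_t$. If $W_c(\hat s_t)>32Q$, then

$$Y_{t+1}\le32Q/\eta_{t+1}=Y_t+\kappa_t.$$

If $W_c(\hat s_t)\le32Q$, then also $W_c(\hat a_t)\le32Q$. This is immediate for OMD and follows from (7) for the other updates. In this case (6), (9) and Proposition 8(a,b) give

$$Y_{t+1}\le Y_t+\kappa_t-\tfrac12\|\hat r_t\|_*+\tfrac14.$$

By (12), every calm round falls in the second case.

Suppose the claim is false. Then $\|\hat r_t\|_*=3/4$ in every calm round. So $Y_{t+1}-Y_t-\kappa_t$ is at most $-1/8$ in calm rounds and at most $1/4$ in the others. Summing and using (11),

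$$0\le Y_N\le2^{14}B+\frac J4-\frac{N-1-J}8.$$

Since $\|v\|\le1/2$, this yields $N-1\le2^{17}B+3J\le460672\,B/\|v\|$. Hence $T<10(N+1)<C_0B/\|v\|$, contrary to the hypothesis. ∎

Take a round $t$ as in Claim 10. Then $\eta_t\hat r_t=\hat s_t-\hat c$, so $\hat w_{t+1}=\hat c-\eta_t\hat h_t$ and

$$\hat q:=\frac{\hat y_{t+1}-\hat c}{\eta_{t+1}}=-\hat h_t+\frac{\kappa_t}{32Q}(\hat a_t-\hat c).$$

By (12), the last term has norm at most $1/32$. With (9) we obtain $\|\hat q\|_*\le5/32$ and $|\langle\hat q,v\rangle|\ge\|v\|/32$.

The point $x_{t+1}=P(\hat y_{t+1})$ maximizes over $\mathcal X$ the function

$$x\mapsto\eta_{t+1}\langle\hat q,x-c\rangle-D_\Phi(x,c).$$

Since the round is calm, the value at $x_{t+1}$ is at most $\eta_{t+1}\cdot\frac5{32}\cdot\frac{\|v\|}{10}=\eta_{t+1}\|v\|/64$. By Fact 14(c), the value at one of $c\pm v$ is at least $\eta_{t+1}\|v\|/32-\Delta_v\Phi(c)$. Comparing the two, and using (10) and $R_\Phi\le16Q$,

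$$\Delta_v\Phi(c)\ge\frac{\eta_{t+1}\|v\|}{64}\ge\frac{Q\|v\|}{2^{15}B}\ge\frac{R_\Phi\|v\|}{2^{19}B}\ge\frac{R_\Phi\|v\|}{C_0B}.\qquad∎$$

## 7. Applications

### 7.1 A lower bound for all mirror maps

The hard instance is a product of $K$ balls, each of which dominates the minimax regret at its own horizon. A mirror map must divide its range among them, so some ball receives at most a $1/K$ share. Theorem 7 turns that shortfall into regret.

**Theorem 11.** *For every $p\in(1,2)$ there is an integer $L$ with the following property. For every integer $K\ge2$ and every $n\ge K^{2LK+1}$, there is a norm on $\mathbb R^n$, with unit ball $\mathcal X$, such that each mirror map has a horizon $T\le n$ at which every admissible method using it satisfies*

$$\operatorname{Regret}(T)\ge\frac{\sqrt K}{60C_0}\,V_T\qquad\text{and}\qquad\frac{\operatorname{Regret}(T)}{T^{1/p}}\ge\frac{K^{1-1/p}}{60C_0}\,\sup_{t\ge1}\frac{V_t}{t^{1/p}}.$$

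**Proof.** Put $\beta=1/p-1/2$ and $\lambda=1-1/p$, so that $\beta+\lambda=1/2$. Choose $L$ with $\beta L\ge1$ and $\lambda(L-1)\ge2$. For $k=1,\dots,K$ define

$$m_k=K^{L(K+k)},\qquad\alpha_k=\beta+\frac{\lambda K}{K+k},\qquad\frac1{q_k}=\frac12-\alpha_k,\qquad\frac1{p_k}=\frac12+\alpha_k.$$

Then $\beta+\lambda/2\le\alpha_k<1/2$. Moreover $m_k^{\alpha_k}=\Gamma m_k^\beta$, where $\Gamma:=K^{\lambda LK}$.

Split the coordinates into blocks of sizes $m_1,\dots,m_K$, together with a block $0$ that holds the rest. Define

$$\|x\|:=\max\big\{\|x^{(0)}\|_2,\|x^{(1)}\|_{q_1},\dots,\|x^{(K)}\|_{q_K}\big\}.$$

The support function of its unit ball is $\|\hat g\|_*=\|\hat g^{(0)}\|_2+\sum_{k\ge1}\|\hat g^{(k)}\|_{p_k}$.

The first step is to bound the minimax regret. Consider a sum $\hat s=\sum_{i\le t}\epsilon_i\hat g_i$ as in the definition of $u_t$. Each block of each $\hat g_i$ has Euclidean norm at most $1$, so $\mathbb E\|\hat s^{(j)}\|_2\le\sqrt t$. For $j\ge1$, Hölder's inequality then gives $\mathbb E\|\hat s^{(j)}\|_{p_j}\le m_j^{\alpha_j}\sqrt t$. Fact 16 gives $\mathbb E\|\hat s^{(j)}\|_{p_j}^{p_j}\le t$. Together,

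$$\mathbb E\|\hat s^{(j)}\|_{p_j}\le\sqrt t\,\min\{t,m_j\}^{\alpha_j}.$$

Using $m_j^{\alpha_j-\beta}=\Gamma\ge1$ and $\alpha_j-\beta\ge\lambda/2$, we obtain

$$u_t(\mathcal X)\le\Gamma t^{1/p}\Bigg[t^{-\beta}+\sum_{j:\,m_j\le t}\Big(\frac{m_j}t\Big)^\beta+\sum_{j:\,m_j>t}\Big(\frac t{m_j}\Big)^{\lambda/2}\Bigg].$$

By the choice of $L$, both sums are geometric with ratio at most $1/2$. So the bracket is at most $5$. At $t=T_k:=Km_k$, the first term and the largest term of each sum are at most $K^{-\beta}$, so the bracket is at most $5K^{-\beta}$. By (5),

$$V_t\le15\,\Gamma t^{1/p}\ \text{ for all }t,\qquad V_{T_k}\le15K^{-\beta}\,\Gamma T_k^{1/p}.\tag{13}$$

The second step is to find a flat point of $\Phi$, by the classical argument that reveals one coordinate at a time. Enumerate the coordinates of blocks $1,\dots,K$ as $1,\dots,m$. If coordinate $i$ lies in block $k(i)$, let $v_i$ be the corresponding basis vector multiplied by $\frac12m_{k(i)}^{-1/q_{k(i)}}$.

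Let $c_i=\sum_{j<i}\epsilon_jv_j$, with independent uniform signs. Then $c_i\pm v_i\in\frac12\mathcal X$, and

$$\sum_{i=1}^m\mathbb E\,\Delta_{v_i}\Phi(c_i)=2\big(\mathbb E\,\Phi(c_{m+1})-\Phi(0)\big)=2\,\mathbb E\,D_\Phi(c_{m+1},0)\le2R_\Phi.$$

Since $\sum_i1/T_{k(i)}=1$, there are an index $i$ and a realization $c$ of $c_i$ such that

$$\Delta_v\Phi(c)\le\frac{2R_\Phi}T,\qquad\text{where }v=v_i,\quad k=k(i),\quad T=T_k\le n.$$

This horizon depends only on $\Phi$.

Finally, let $B=\operatorname{Regret}(T)$ for an admissible method using $\Phi$. If $\|v\|<C_0B/T$, then $B>T\|v\|/C_0$. Otherwise Theorem 7 gives $R_\Phi\|v\|/(C_0B)\le2R_\Phi/T$. In both cases

$$B\ge\frac{T\|v\|}{2C_0}=\frac{Km_k^{1/2+\alpha_k}}{4C_0}=\frac{K^\lambda\,\Gamma T^{1/p}}{4C_0}.$$

Comparing with (13) proves both inequalities. ∎

**Proof (of Theorem 3(ii)).** Take $p=4/3$ and $L=9$. Let $K$ be the largest integer with $K^{18K+1}\le n$. For $n\ge2^{37}$ we have $K\ge2$ and $K=\Theta(\ln n/\ln\ln n)$, so Theorem 11 applies. Smaller $n$ are covered by enlarging $C$, because $\operatorname{Regret}(T)\ge V_T$ always holds. ∎

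The second inequality in Theorem 11 concerns the power-law setting of Srebro et al. (2011). For each $p\in(1,2)$, no constant $C_p$ makes the hypothesis $V_t\le Vt^{1/p}$ imply the existence of one mirror map with regret at most $C_pVT^{1/p}$ for all $T$. The positive result of Gatmiry et al. (2024) is therefore special to $p=2$.

### 7.2 Comparing OMD, DS-OMD and DA

With the same mirror map, OMD can be much worse than DA. On unit balls, dilating the map removes this gap in the worst case. Data-dependent and horizon-dependent learning rates also give no more than a constant factor.

**Corollary 12.** *Let $\mathcal X$ be the unit ball, and let $B_t/\sqrt t$ be non-decreasing. Suppose that for each $T$, some admissible method with mirror map $\Phi$ has $\operatorname{Regret}(T)\le B_T$.*

*(a) With the mirror map $\tilde\Phi(x)=\Phi(x/2)$ and the schedule $\eta_t=R_\Phi/(4C_0B_t)$, each of OMD, DS-OMD and DA satisfies $\operatorname{Regret}(T)\le12C_0B_{T+1}$ for all $T$.*

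*(b) If $B_t=\beta\sqrt t$, then $\Delta_v\Phi(c)\ge R_\Phi\|v\|^2/(2C_0^2\beta^2)$ whenever $c\pm v\in\frac12\mathcal X$. In particular, $\Phi$ is strongly convex on $\frac12\mathcal X$.*

**Proof.** (a) For $x,y\in\mathcal X$, put $c=(x+y)/4$ and $v=(y-x)/4$. By Fact 14(d),

$$\Delta_v\Phi(c)\le D_\Phi(y/2,x/2)=D_{\tilde\Phi}(y,x)\le R_\Phi.$$

If $\|y-x\|\ge4C_0B_t/t$, then Theorem 7 at horizon $t$ gives $D_{\tilde\Phi}(y,x)\ge\eta_t\|y-x\|$. Hence $M_{\tilde\Phi}(\eta_t)\le4C_0B_t/t$. Theorem 1 and Fact 15 bound the regret by $8C_0B_T+4C_0B_{T+1}$.

(b) For $v\ne0$, apply Theorem 7 with $T=\lceil(C_0\beta/\|v\|)^2\rceil$. Since $\beta\ge1$, we have $B_T\le2C_0\beta^2/\|v\|$. ∎

### 7.3 A single $\ell_q$-ball

An $\ell_q$-ball has only two regimes, so a sum of two maps suffices. This answers the question of Johnson et al. (2025) when the regularizer is allowed to depend on the dimension.

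**Proposition 13.** *Let $2\le q<\infty$, let the norm be $\|\cdot\|_q$, and let $\mathcal X$ be its unit ball. Put*

$$\Phi(x)=\|x\|_q^q+n^{2/q-1}\|x\|_2^2,\qquad A_t=\sqrt t\,\min\{t,n\}^{1/2-1/q}.$$

*With $x_1=0$ and $\eta_t=1/A_t$, DS-OMD and DA satisfy $\operatorname{Regret}(T)\le16V_T$ for all $T$.*

**Proof.** Let $\delta=\|y-x\|_q$. Facts 14(d) and 16 give $D_\Phi(y,x)\ge2(\delta/2)^q+n^{2/q-1}\delta^2$. Hence

$$M_\Phi(\eta)\le\min\{2\eta^{1/(q-1)},\ \eta\,n^{1-2/q}/4\}.$$

Using the first bound for $t\le n$ and the second for $t>n$, we get $M_\Phi(\eta_t)\le2A_t/t$. Also $D_\Phi(z,0)\le2$ on $\mathcal X$. By Theorem 1 and Fact 15, the regret is at most $4A_T+2A_{T+1}\le8A_T$.

Taking the $\hat g_i$ to be distinct basis vectors shows that $u_s(\mathcal X)\ge s^{1-1/q}$ for $s\le n$. Proposition 4(b,c) then gives $V_T\ge A_T/2$. ∎

### 7.4 Remarks

The loss in Theorem 3 comes from fixing the mirror map. Suppose we use the doubling trick and give the epoch of length $2^j$ its own map from Section 5.1, with regret at most $4u_{2^j}(\mathcal X)$. By Proposition 4, the total regret is at most $8u_T(\mathcal X)\sum_{2^j\le T}\sqrt{2^j/T}\le28V_T$.

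Doubling with the *same* map does not help. The adversary plays zeros until the first epoch at least as long as the bad horizon $T$. It then finishes within $4T$ rounds, and $V_{4T}\le4V_T$.

The price can also be stated without reference to the dimension. For horizons up to $N$, Theorem 6 gives the ratio $O(\sqrt{\log N/\log\log N})$ in every dimension. Theorem 3(ii) with $n=N$ shows that this is tight.

We have not optimized the constants, and we do not claim that the maps of Section 5 can be computed efficiently. Our lower bounds do not cover learning rates that may increase, primal stabilization, or DS-OMD started outside $\frac12\mathcal X$.

## Appendix A. Standard facts

**Fact 14.** *Let $h$ be convex and finite at the points involved.*

*(a) $0\le\Delta_{\lambda v}h(x)\le\lambda\Delta_vh(x)$ for $\lambda\in[0,1]$.*

*(b) For an integer $k\ge1$, $\Delta_{kv}h(x)=\sum_{|j|<k}(k-|j|)\,\Delta_vh(x+jv)$. The coefficients sum to $k^2$.*

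*(c) If $\hat q\in\partial h(x)$, then $h(x+v)-h(x)-\langle\hat q,v\rangle\le\Delta_vh(x)$.*

*(d) If $h$ is differentiable at $x-v$, then $\Delta_vh(x)\le D_h(x+v,x-v)$.*

**Proof.** For (a), the function $\lambda\mapsto\Delta_{\lambda v}h(x)$ is convex, non-negative and zero at $0$. Part (b) follows by comparing coefficients. For (c), add the non-negative quantity $h(x-v)-h(x)+\langle\hat q,v\rangle$ to the left side. For (d), use $\Delta_vh(x)=D_h(x+v,x-v)-2D_h(x,x-v)$. ∎

**Fact 15.** *If $A_t/\sqrt t$ is non-negative and non-decreasing, then*

$$\sum_{t\le T}\frac{A_t}t\le\frac{A_T}{\sqrt T}\sum_{t\le T}\frac1{\sqrt t}\le2A_T.$$

**Fact 16** (Clarkson's inequality). *For real $a,b$ and $1\le p\le2$, we have $|a+b|^p+|a-b|^p\le2|a|^p+2|b|^p$. For $p\ge2$ the inequality is reversed.*

## Appendix B. Additional proofs for Section 5

**Proof (of Proposition 4).** (a) The recursion preserves convexity. Taking all $\hat g_i=0$ gives the lower bound, and subadditivity of $\sigma$ gives the upper bound.

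(b) The value $u_1$ is half the diameter of $\mathcal Y$, so it is positive. Padding with a zero vector gives $u_t\le u_{t+1}$. Subadditivity gives $u_{t+1}\le u_t+u_1\le2u_t$.

For the last inequality we use the block argument of Ben-David et al. (2009). Let $k=\lfloor t/s\rfloor\ge t/(2s)$. Group the first $ks$ signs into $s$ blocks of length $k$, with sums $\xi_1,\dots,\xi_s$. Let $\epsilon_j'$ be the sign of $\xi_j$, or the first sign of the block if $\xi_j=0$. The $\epsilon'_j$ are independent uniform signs, and they are independent of the $|\xi_j|$.

Take vectors $\hat g_j(\epsilon'_1,\dots,\epsilon'_{j-1})$ that attain $u_s$. Use $\hat g_j$ throughout block $j$, and use $0$ after the last block. Conditioning on the $\epsilon_j'$ and applying Jensen's inequality,

$$u_t\ge\mathbb E\,\sigma\Big(\sum_j|\xi_j|\,\epsilon'_j\hat g_j\Big)\ge\mathbb E|\xi_1|\;u_s\ge\sqrt{k/2}\;u_s\ge\tfrac12\sqrt{t/s}\;u_s.$$

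The third inequality is Khintchine's inequality $\mathbb E|\xi_1|\ge\sqrt{k/2}$ (Szarek, 1976).

(c) Against the costs $-\epsilon_i\hat g_i$, every algorithm has expected total cost $0$. Its expected regret against the best point is then $\mathbb E\,\sigma_{\mathcal X}(\sum_i\epsilon_i\hat g_i)$, so $V_t\ge u_t(\mathcal X)$. The second inequality follows from $\sigma_{2\mathcal X-\mathcal X}(\hat s)=2\sigma_{\mathcal X}(\hat s)+\sigma_{\mathcal X}(-\hat s)$ and the symmetry of the dual ball. ∎
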